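# Can more data hurt under optimal early stopping? A counterexample and monotonicity laws for kernel gradient flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping is widely observed to remove the double-descent peak. Does this mean that, once training is stopped at the best possible time, additional data can no longer increase the test error? Nakkiran et al. (2020) left this question open. We answer it for square-loss gradient flow. In general the answer is no: on a mixture of two Gaussians, enlarging the training set by an arbitrarily small fraction raises the optimally stopped classification error from zero to nearly one half, while tuned ridge regression remains perfect. For Gaussian inputs and an isotropic random rule, the answer is yes. The optimally stopped square risk is nonincreasing at every finite sample size and for every input covariance, and the same holds for the high-dimensional classification error of dot-product kernels under label noise. For an arbitrary fixed rule in high dimension, more data never increases the square risk of the linear kernel once the sample size exceeds the dimension, and quadrupling the data never does. These results build on the critical kernel geometry of Boncoraglio and Zdeborová (2026).

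## 1 Introduction

A model trained to convergence can become worse when it receives more samples. Early stopping usually suppresses this behavior, both in linear models (Advani et al., 2020) and in deep networks. In their study of deep double descent, Nakkiran et al. (2020) found no setting in which more data hurt under optimal early stopping, but knew of no reason that would exclude one. They described the behavior of double descent under optimal early stopping as "an important open question".

> **Question.** Can the test error at the optimal stopping time increase with the number of training samples? If so, what prevents this in the standard models?

Our starting point is the work of Boncoraglio and Zdeborová (2026), who compare kernels and training times at a fixed sample size. They identify a critical balance between the linear and diagonal components of a kernel, at which the interpolating predictor beats every early-stopped one. Their proof follows the ratio between the gradient-flow filter and the optimal filter, and controls the dynamics through a covariance inequality for this ratio.

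We use the same ratio to compare different sample sizes. Additional data can push a learner off the critical geometry, and stopping cannot bring it back. For Gaussian inputs, on the other hand, the covariance inequality confines the optimal stopping time to a range in which the risk is governed by a convex function of the sample eigenvalues. We show that this convexity implies monotonicity.

**Main theoretical result.** More data can hurt under optimal early stopping, by as much as the difference between perfect classification and chance (Result 1). For Gaussian inputs with any covariance and an isotropic rule, it cannot hurt, either in square risk at finite size (Result 2) or in limiting classification error (Result 3). For arbitrary fixed rules we prove monotonicity in part of the parameter range and a universal bound in the rest (Result 4).

### Related work

**Early stopping and sample size.** The closest work is that of Shen et al. (2022). For isotropic Gaussian inputs, they enclose the risk at an approximately optimal time between two bounds that decrease with the sample size. This does not make the risk itself monotone. Ali et al. (2019) show that, for an isotropic random rule, optimal stopping is within a factor 1.2147 of optimal ridge, which gives monotonicity up to that factor. For Gaussian inputs, Result 2 replaces the factor by one. Monotonicity in training time is studied by Lolas (2020) and Stark and Steinberger (2025).

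**Ridge regression and sample size.** Nakkiran et al. (2021) prove monotonicity of tuned ridge for isotropic Gaussian inputs, and give a non-Gaussian example where it fails. Patil and Du (2023) treat general covariances in the proportional limit by matching effective regularizations across sample sizes, an idea we use in Appendix E. These results do not transfer to early stopping, whose risk can be strictly larger than that of tuned ridge, or polynomially smaller (Wu et al., 2025).

**Non-monotone learning curves.** Empirical risk minimizers need not improve with data (Loog et al., 2019). Our counterexample uses two known effects: the mismatch between square loss and classification error behind the dipping phenomenon (Loog and Duin, 2012), and the ridge induced by irrelevant coordinates (Kobak et al., 2020). The new point is a deterioration that tuned ridge removes entirely and that no stopping rule can remove.

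## 2 Data models & gradient flow

**Kernel gradient flow.** Let $X\in\mathbb R^{n\times d}$ contain independent inputs as rows and let $y$ be the labels. For $b\ge0$ we consider

$$K=XX^\top/d+bI_n,\qquad \dot{\boldsymbol a}_t=y-K\boldsymbol a_t,\qquad \boldsymbol a_0=0.$$

The case $b=0$ is ordinary least-squares gradient flow. A positive $b$ represents the nonlinear part of a high-dimensional dot-product kernel. With $S=X^\top X/d$, the prediction on a new input is $x^\top w_t$, where

$$w_t=A_t(S)\frac{X^\top y}{d},\qquad A_t(s)=\int_0^te^{-r(s+b)}\,dr,\qquad F_t(s)=sA_t(s).$$

Given a critical value $b_{\rm c}$, which depends on the data model, we define

$$R_t(s)=(s+b_{\rm c})A_t(s).\tag{1}$$

This is the ratio of $F_t(s)$ to the optimal filter $s/(s+b_{\rm c})$.

**Regression.** The labels are $y=Xw_\star+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$. For a test covariance $\Omega\succeq0$, set

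$$\mathcal R_n(t)=\mathbb E\,(w_t-w_\star)^\top\Omega\,(w_t-w_\star),\qquad \mathcal R_n^*=\inf_{0\le t<\infty}\mathcal R_n(t).$$

We call the rule *isotropic* if it is independent of $(X,\xi)$ and $\mathbb E\,w_\star w_\star^\top=\rho^2I_d/d$ with $\rho>0$. This is the usual random-effects model, and here $b_{\rm c}=\sigma^2/\rho^2$.

**Classification.** We use the Rules-and-Facts labels of Farné et al. (2026). A training label equals $\operatorname{sign}(w_\star^\top x)$ with probability $1-\varepsilon$ and is an independent uniform sign otherwise. The test error $\mathcal E(t)$ is the probability of disagreeing with the rule on a new input.

**High-dimensional limit.** For inputs $x\sim\mathcal N(0,\Sigma)$, this means $n/d\to\alpha\in(0,\infty)$, with $\|\Sigma\|_{\rm op}$ bounded, $\operatorname{Tr}\Sigma=d$, and the eigenvalue distribution of $\Sigma$ converging to a law $H$. Time is optimized after the limit. The compactly supported probability measure $\nu_\alpha$ is defined by

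$$\int g\,d\nu_\alpha=\lim\frac1d\operatorname{Tr}[\Sigma\,g(S)].$$

Take such inputs rescaled to norm $\sqrt d$, which does not change $\nu_\alpha$, together with a standard Gaussian rule and a smooth dot-product kernel. Boncoraglio and Zdeborová (2026, Appendix D) derive the limiting test error

$$\mathcal E_\alpha(t)=\frac1\pi\arccos\sqrt{\chi_\alpha(t)},\qquad \chi_\alpha(t)=\frac{\big(\int F_t\,d\nu_\alpha\big)^2}{\int F_tR_t\,d\nu_\alpha},\qquad b_{\rm c}=\frac{\pi}{2(1-\varepsilon)^2}-1.\tag{2}$$

Here $b>0$ is the ratio of the kernel's nonlinear weight to its linear weight. Early stopping is beneficial exactly when $b<b_{\rm c}$.

## 3 More data can hurt beyond the critical geometry

Suppose that the population moments satisfy $\mathbb E[yx]\propto(\Sigma+b_{\rm c})w_\star$. The flow driven by these moments then points in the direction $R_t(\Sigma)w_\star$. When $b=b_{\rm c}$ we have $R_\infty\equiv1$, so the endpoint recovers the rule exactly. If the diagonal component comes from irrelevant coordinates, its relative weight decreases as data are added, and the learner leaves this geometry.

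**Result 1: the optimally stopped error can jump from zero to chance.** *Fix $0<\eta<1/2$ and $0\le\varepsilon<1$. There are $\alpha_{\rm c}>0$ and classification problems indexed by $m$, each with inputs drawn from a mixture of two centered Gaussians, with the following properties. Run least-squares gradient flow on $n=\lfloor\alpha m\rfloor$ samples and let $m\to\infty$.*

- *If $\alpha=\alpha_{\rm c}$, then $\mathcal E(\infty)\to0$ in probability.*
- *If $\alpha\ge(1+\eta)\alpha_{\rm c}$, then $\inf_{0<t\le\infty}\mathcal E(t)\ge\frac12-\eta$ with probability tending to one.*
- *If $\alpha\ge\alpha_{\rm c}$, the test error of optimally tuned ridge regression tends to zero in probability.*

The data distribution does not depend on $\alpha$, and training and test inputs have the same law. The infimum is taken after the sample is drawn, so the lower bound covers every stopping rule, including those with unlimited validation data. Appendix B gives the construction.

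## 4 Monotone learning curves for Gaussian inputs

We now identify what excludes this behavior in the standard models.

**Result 2: one more sample never increases the square risk.** *Let the inputs be $\mathcal N(0,\Sigma)$ and the rule isotropic. For all $n,d\ge1$, all $\Sigma,\Omega\succeq0$ and all $b,\sigma\ge0$,*

$$\mathcal R^*_{n+1}\le\mathcal R^*_n.$$

*If $\Sigma=\Omega=I_d$, the same holds for every fixed $w_\star$.*

The eigenvalue interlacing used by Nakkiran et al. (2021) is insufficient here, because $\Omega$ need not commute with $S$. Writing $S_n$ for the matrix $S$ built from $n$ samples, we prove instead that

$$\mathbb E\,g(S_{n+1})\preceq\mathbb E\,g(S_n)\tag{3}$$

for every bounded, continuous, convex and nonincreasing function $g$ on $[0,\infty)$. Ordinary scalar convexity suffices. The risk filter has these properties as long as $R_t(0)\le1$, and it never pays to train longer. Appendix C gives the proof and also derives monotonicity in model size for the random-projection model of Nakkiran et al. (2021) and Shen et al. (2022).

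**Result 3: the classification error is monotone for every kernel geometry.** *For every $H$, every $0<\varepsilon<1$ and every $b>0$, the optimally stopped error $\inf_{0<t\le\infty}\mathcal E_\alpha(t)$ in Eq. (2) is nonincreasing in $\alpha$.*

This does not follow from Result 2, since the classification error ignores the norm of the predictor and has a different optimal time. In Appendix D, the covariance inequality shows that optimal stopping and optimal rescaling together again produce a convex filter when $b<b_{\rm c}$. A separate argument covers $b\ge b_{\rm c}$.

**Result 4: arbitrary fixed rules.** *Let the inputs be $\mathcal N(0,\Sigma)$ and $\Omega=\Sigma$. Let $w_\star$ be deterministic, and assume that $\sum_i(e_i^\top w_\star)^2\delta_{u_i}$ converges weakly to a finite nonzero measure, where $(u_i,e_i)$ are the eigenpairs of $\Sigma$. Let $\mathcal R_\alpha^*$ be the infimum over time of the limiting square risk. For every $b\ge0$ and $\alpha'>\alpha$,*

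$$\mathcal R^*_{\alpha'}\le\max\{1,\,4\alpha/\alpha'\}\,\mathcal R^*_\alpha.\tag{4}$$

*Moreover,*

$$\mathcal R^*_{\alpha'}\le\mathcal R^*_\alpha\qquad\text{if }b=0\text{ and }\alpha\ge1.\tag{5}$$

Thus quadrupling the data never hurts, however the rule is aligned with the covariance. The proof, in Appendix E, represents the smaller sample by a random change of the training clock.

## 5 Discussion and Conclusion

We asked whether optimal early stopping guarantees that more data helps. It does not, and it can fail completely where ridge regression succeeds. Ridge can replace the implicit regularization lost by adding samples, whereas a finite-time filter has the wrong shape to do so. For Gaussian inputs and an isotropic rule, convexity of the optimally stopped filter excludes any deterioration.

For arbitrary fixed rules our answer is partial. When $\alpha<1$ or $b>0$, we prove Eq. (4) but neither prove nor disprove exact monotonicity. All results concern square-loss gradient flow from zero initialization with fixed features. They do not determine the behavior of networks that learn their representation.

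## Appendix A. Two properties of the spectral filters

In this appendix we fix $0<t<\infty$ and write $v=s+b$, $\omega=e^{-vt}$ and $I_k=\int_0^tr^ke^{-vr}dr$. Primes denote derivatives in $s$. We have $A_t=I_0$ and $I_k'=-I_{k+1}$, and integration by parts gives

$$I_0=vI_1+t\omega,\qquad 2I_1=vI_2+t^2\omega.\tag{6}$$

**The ratio $R_t$ has at most one turning point.** By Eqs. (1) and (6),

$$R_t'(s)=t\omega-(b_{\rm c}-b)I_1=t\omega\Big[1-(b_{\rm c}-b)\,t\int_0^1\theta\,e^{vt(1-\theta)}d\theta\Big].$$

If $b\ge b_{\rm c}$, then $R_t$ is strictly increasing. If $b<b_{\rm c}$, the bracket decreases strictly to $-\infty$. In that case $R_t$ increases strictly on a possibly empty initial interval and then decreases strictly to its limit $1$. In particular, it takes each value at most twice. It is increasing on any given compact set when $t$ is small, and strictly decreasing everywhere when $t\ge2/(b_{\rm c}-b)$.

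**The risk filter is convex.** We claim that

$$g=-2F_t+c_1F_t^2+c_2\,sA_t^2,\qquad 0\le c_1\le1,\quad 0\le c_2A_t(0)\le1,\tag{7}$$

is convex and nonincreasing on $[0,\infty)$. Since $g$ is bounded, convexity implies that it is nonincreasing. Since $g$ is affine in $(c_1,c_2)$, it suffices to check the four corners of the rectangle.

Put $A=A_t$, $\mu=A(0)$ and $\phi=1-F_t=bA+\omega$. Up to additive constants, the corners are

$$2\phi,\qquad\phi^2,\qquad g_3=2\phi+(1-\phi)A/\mu,\qquad g_4=\phi^2+(1-\phi)A/\mu.$$

The first two are positive mixtures of exponentials, hence convex.

For the third, use $(1-\phi)A''\ge0$, $\phi''\ge0$ and $A\le\mu$. With $\phi'=sI_1-I_0$ and $\phi''=2I_1-sI_2$, we obtain

$$\mu g_3''\ge\phi''A-2\phi'A'=s(2I_1^2-I_0I_2)=s\,t\omega\,(tI_1-I_2)\ge0,$$

where the last equality follows from Eq. (6).

For the fourth, set $\beta=1/\mu-b=e^{-bt}/\mu$. Since $\mu\ge te^{-bt}$, we have $0<\beta t\le1$. Expanding gives

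$$g_4=\beta\,[A-A\omega+t\omega^2]+b\,[A+A\omega-\beta A^2]+(1-\beta t)\,\omega^2.$$

The last term is convex. So is the second bracket, which equals $\int_0^{2t}[1-\beta\min(r,2t-r)]e^{-vr}dr$.

In the first bracket we may take $t=1$ by scaling. It becomes $(1-e^{-v})^2/v+e^{-2v}$, whose second derivative is $2v^{-3}e^{-2v}$ times

$$e^{2v}-(v^2+2v+2)e^v+2v^3+2v^2+2v+1=v^3\Big(1-\frac v4+\frac{v^3}{36}\Big)+\sum_{k\ge7}\frac{2^k-k^2-k-2}{k!}v^k.$$

The series has positive coefficients. The factor in parentheses is positive because $v/4\le1$ for $v\le4$ and $v/4\le v^3/36$ for $v\ge3$. This proves the claim.

## Appendix B. Why early stopping cannot restore the critical geometry

In this appendix we prove Result 1. We construct three informative coordinates with the required moments, append irrelevant ones, and compute the limiting trajectory.

**The distribution.** Let $w_\star=(1,1,1)/\sqrt3$, $\Sigma_0=\operatorname{diag}(1,2,3)$ and $0<p\le1/10$. Define

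$$\Sigma_2=p\,w_\star w_\star^\top+\sqrt p\,(I-w_\star w_\star^\top),\qquad \Sigma_1=\frac{\Sigma_0-(1-p)\Sigma_2}{p}\succ0.$$

Draw $x_0$ from $p\,\mathcal N(0,\Sigma_1)+(1-p)\,\mathcal N(0,\Sigma_2)$, which has covariance $\Sigma_0$. The full input is $x=(x_0,\zeta/\sqrt m)$ with independent $\zeta\sim\mathcal N(0,I_{m^2})$. The rule is $\operatorname{sign}(w_\star^\top x_0)$.

Write $\sigma_j^2=w_\star^\top\Sigma_jw_\star$. Under component $j$, the mean of $x_0\operatorname{sign}(w_\star^\top x_0)$ is $\sqrt{2/\pi}\,\Sigma_jw_\star/\sigma_j$. Since $\Sigma_2w_\star=pw_\star$,

$$\mathbb E[yx_0]=\frac{(1-\varepsilon)\sqrt{2/\pi}}{\sigma_1}(\Sigma_0+b_{\rm c})w_\star,\qquad b_{\rm c}=(1-p)\big(\sqrt{2-p(1-p)}-p\big)\in[1,2].$$

We set $\alpha_{\rm c}=1/b_{\rm c}$.

**The limiting trajectory.** Rescaling time, we may take $K=XX^\top/m=X_0X_0^\top/m+ZZ^\top/m^2$. Here $X_0$ contains the informative coordinates and $Z$ is an $n\times m^2$ standard Gaussian matrix. Since $n/m^2\to0$, we have $\|ZZ^\top/m^2-I_n\|_{\rm op}\to0$ in probability. The prediction on a new input is

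$$x_0^\top v_t+\zeta^\top Z^\top\boldsymbol a_t/m^2,\qquad v_t=X_0^\top\boldsymbol a_t/m.$$

Let $t_1=\min(t,1)$. With probability tending to one, $K\succeq I/2$, and then $\|\boldsymbol a_t\|\le2t_1\sqrt n$ for all $t$. Given the training set, the second term is therefore a centered Gaussian with variance $O(t_1^2/m)$.

For symmetric $P,Q\succeq I/2$, Duhamel's formula gives $\|e^{-rP}-e^{-rQ}\|_{\rm op}\le re^{-r/2}\|P-Q\|_{\rm op}$, so

$$\Big\|\int_0^t(e^{-rP}-e^{-rQ})\,dr\Big\|_{\rm op}\le4t_1\|P-Q\|_{\rm op}.$$

Since $\|X_0\|_{\rm op}=O_{\mathbb P}(\sqrt m)$, replacing $ZZ^\top/m^2$ by $I_n$ changes $v_t/t_1$ by $o_{\mathbb P}(1)$, uniformly in $t$. After this replacement, $v_t=\int_0^te^{-r(X_0^\top X_0/m+I)}dr\,X_0^\top y/m$. We apply the same bound once more, together with $X_0^\top X_0/m\to\alpha\Sigma_0$ and $X_0^\top y/m\to\alpha\,\mathbb E[yx_0]$.

It follows that $v_t/t_1$ converges in probability, uniformly on $(0,\infty]$, to a positive constant times the vector with coordinates

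$$\frac{u+b_{\rm c}}{t_1}\int_0^{\alpha t}e^{-r(u+1/\alpha)}dr,\qquad u=1,2,3.\tag{8}$$

These coordinates are $R_{\alpha t}(u)/t_1$ with $b=1/\alpha$. They are bounded above and away from zero, uniformly in $t$. As $x_0$ has a density, the test error converges uniformly to that of the direction (8).

**Interpolation and ridge.** At $\alpha=\alpha_{\rm c}$ and $t=\infty$, the three coordinates are equal, so the limiting error is zero. Ridge regression is the endpoint of the flow with $K+\lambda I_n$, and the same argument applies with $b=(1+\lambda)/\alpha$. For $\alpha\ge\alpha_{\rm c}$, the choice $\lambda=\alpha b_{\rm c}-1\ge0$ again gives zero limiting error.

**Every stopping time fails.** Consider the direction of $(R_\tau(1),R_\tau(2),R_\tau(3))$ on the compact set

$$\tau\in[0,\infty],\qquad b_{\rm c}\in[1,2],\qquad0\le b\le b_{\rm c}/(1+\eta).$$

It is continuous there. Its coordinates are proportional to $u+b_{\rm c}$ at $\tau=0$ and to $(u+b_{\rm c})/(u+b)$ at $\tau=\infty$, so they are unequal at both endpoints. At other times they cannot all coincide, because $R_\tau$ takes each value at most twice. The angle with $w_\star$ is therefore at least some $\theta>0$ that depends only on $\eta$. It is less than $\pi/2$, since all coordinates are positive.

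Whitening the second mixture component multiplies the tangent of this angle by $p^{-1/4}$. The limiting error at every time is thus at least

$$\frac{1-p}{\pi}\arctan\big(p^{-1/4}\tan\theta\big).$$

This exceeds $\frac12-\eta$ when $p$ is small enough, which completes the proof.

## Appendix C. From one more sample to a matrix inequality

In this appendix we prove Eq. (3) and deduce Result 2.

**Removing a sample.** Let $X$ have $n+1$ independent $\mathcal N(0,\Sigma)$ rows, and let $q$ be an independent uniform unit vector in $\mathbb R^{n+1}$. The law of $X$ is invariant under left multiplication by orthogonal matrices. Hence

$$S_q=X^\top(I-qq^\top)X/d$$

has the law of $S_n$. Fix $X$, and let $(s_j,v_j)$ be orthonormal eigenpairs of $S_{n+1}=X^\top X/d$.

We first show that $\mathbb E_q\,g(S_q)$ is diagonal in this basis. A similar symmetry argument appears in Marzetta et al. (2011). Let $P_j=I-2v_jv_j^\top$. Then $XP_j=O_jX$, where $O_j$ is the reflection along $Xv_j$, or the identity if $Xv_j=0$. Consequently $P_jS_qP_j=S_{O_jq}$, which has the same law as $S_q$. The matrix $\mathbb E_q\,g(S_q)$ thus commutes with every $P_j$ and is diagonal.

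To bound its entries, apply Jensen's inequality to the spectral measure of $S_q$ at $v_j$, and then to the average over $q$:

$$\mathbb E_q\,v_j^\top g(S_q)v_j\ge g\big(\mathbb E_q\,v_j^\top S_qv_j\big)=g\Big(\frac{n}{n+1}s_j\Big)\ge g(s_j).$$

Hence $\mathbb E_q\,g(S_q)\succeq g(S_{n+1})$. Averaging over $X$ proves Eq. (3).

**The optimal time lies in the convex range.** Averaging over the rule and the noise gives

$$\mathcal R_n(t)=\frac{\rho^2}{d}\,\mathbb E\operatorname{Tr}[\Omega f_t(S_n)],\qquad f_t=(1-F_t)^2+b_{\rm c}\,sA_t^2.$$

With $v=s+b$, we have

$$\partial_tf_t(s)=2se^{-vt}\,[R_t(s)-1],\qquad R_t(s)-1=e^{-vt}\Big[(b_{\rm c}-b)\int_0^te^{vr}dr-1\Big].$$

If $R_t(0)\ge1$, then $b_{\rm c}>b$ and the last bracket is nonnegative for every $s\ge0$. The risk is therefore nondecreasing in time once $R_t(0)=b_{\rm c}A_t(0)$ reaches one. For every $n$, the infimum may be restricted to times with $b_{\rm c}A_t(0)\le1$.

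At such times $f_t-1$ has the form (7), so Eq. (3) gives $\mathcal R_{n+1}(t)\le\mathcal R_n(t)$. Taking the infimum proves Result 2 for isotropic rules. When $\Sigma=\Omega=I_d$, rotation invariance shows that the risk depends only on $\|w_\star\|$, which gives the statement for fixed rules.

**Increasing the model size.** Let $x\sim\mathcal N(0,I_N)$, $\|w_\star\|=\rho>0$ and $b=0$. The learner sees the first $d\le N$ coordinates in a uniformly random orthonormal basis. The unseen coordinates act as independent label noise. Absorbing the factor $1/d$ into time, the total excess risk is

$$\rho^2+\frac{\rho^2}{N}\,\mathbb E\operatorname{Tr}g(XX^\top),$$

where $g$ is the function in Eq. (7) with $c_1=1$ and $c_2=N\sigma^2/\rho^2+N-d$. As above, we may restrict to $c_2t\le1$, where $g$ is nonincreasing. Adding a coordinate increases the eigenvalues of $XX^\top$ and decreases $c_2$. Neither change increases the risk, so the optimally stopped risk is nonincreasing in $d$.

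## Appendix D. Monotonicity of the classification error

In this appendix we prove Result 3, that is, $\sup_t\chi_\alpha(t)$ is nondecreasing in $\alpha$.

**Resolvent identities.** For $z>0$, let $\kappa=\kappa_\alpha(z)$ be the unique positive solution of

$$\alpha\kappa=z+\int\frac{u\kappa}{u+\kappa}H(du).\tag{9}$$

For deterministic $\Theta$ of bounded trace norm, $\operatorname{Tr}\Theta[z(S+z)^{-1}-\kappa(\Sigma+\kappa)^{-1}]\to0$ almost surely (Rubio and Mestre, 2011). Taking $\Theta=\Sigma/d$ gives

$$h(z):=\int\frac{z}{s+z}\nu_\alpha(ds)=\int\frac{u\kappa}{u+\kappa}H(du)=\alpha\kappa-z.\tag{10}$$

In particular, $\kappa$ is positive, increasing and concave in $z$. From now on primes on $\kappa$, $h$, $M$ and $Q$ denote derivatives in $z$. Differentiating Eq. (9) yields

$$\partial_\alpha\kappa=-\kappa\kappa',\qquad\partial_\alpha h=-\kappa h'.\tag{11}$$

The measure $\nu_\alpha$ has positive mass on $(0,\infty)$. It has no atom there, because it is dominated by a multiple of the limiting eigenvalue law, which has a density away from zero (Silverstein and Choi, 1995).

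**The covariance identity.** Following Boncoraglio and Zdeborová (2026), let $\mathbb E_F$ denote the average with weight proportional to $F_t\,d\nu_\alpha$. Put

$$\bar R=\mathbb E_FR_t,\qquad L_t(s)=\partial_t\log A_t(s)=\frac{s+b}{e^{t(s+b)}-1}.$$

The function $L_t$ is strictly decreasing, and differentiating Eq. (2) gives

$$\partial_t\log\chi_\alpha(t)=-2\operatorname{Cov}_F(R_t,L_t)/\bar R.\tag{12}$$

If $R_t-\bar R$ vanishes only at $s_0$ and changes sign there, the covariance equals $\mathbb E_F[(R_t-\bar R)(L_t-L_t(s_0))]$. It is strictly negative for an upward crossing and strictly positive for a downward one.

**Kernels with $b<b_{\rm c}$.** By Appendix A and Eq. (12), $\chi_\alpha$ increases at small times and decreases at large times. It therefore attains its maximum at some $t\in(0,\infty)$, where the covariance vanishes. We claim that at this time

$$\bar R\ge\max\{1,R_t(0)\}.\tag{13}$$

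If $\bar R<1$, then $R_t>\bar R$ on the whole decreasing branch, so $R_t$ crosses its average exactly once, upward. If $\bar R<R_t(0)$, then $R_t>\bar R$ on the whole increasing branch, so it crosses exactly once, downward. Either case gives a nonzero covariance, which proves Eq. (13).

Set $c=1/\bar R$, and let $g$ be the function in Eq. (7) with $c_1=c$ and $c_2=cb_{\rm c}$. Equation (13) is precisely the condition required there. Moreover, $-cg=2cF_t-c^2F_tR_t$. Keep $t$ and $c$ fixed. For $\alpha'>\alpha$, the limit of Eq. (3) gives

$$\chi_\alpha(t)=-c\int g\,d\nu_\alpha\le-c\int g\,d\nu_{\alpha'}\le\chi_{\alpha'}(t).$$

The last step uses $2cM-c^2Q\le M^2/Q$ for $Q>0$.

**Kernels with $b\ge b_{\rm c}$.** Here $R_t$ is increasing, so Eq. (12) places the optimum at $t=\infty$. Define

$$M(z)=\int\frac{s}{s+z}d\nu_\alpha=1-h(z),\qquad Q(z)=\int\frac{s(s+b_{\rm c})}{(s+z)^2}d\nu_\alpha=M+(z-b_{\rm c})M'.$$

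Then $\chi_\alpha(\infty)=M^2/Q$ at $z=b$. By Eq. (11), $\partial_\alpha M=-\kappa M'$ and

$$\partial_\alpha Q+\kappa Q'=M'\,[\kappa-(z-b_{\rm c})\kappa']\le0.$$

The sign follows from $M'\le0$, $\kappa'\ge0$ and the concavity bound $\kappa\ge z\kappa'$. Therefore, at $z=b$,

$$\partial_\alpha\log\frac{M^2}{Q}\ge-\kappa\,\partial_z\log\frac{M^2}{Q}=-\frac{2\kappa}{\bar R}\operatorname{Cov}_F\Big(\frac{s+b_{\rm c}}{s+b},\frac1{s+b}\Big)\ge0.$$

The last inequality holds because the first argument is nondecreasing and the second is decreasing. This completes the proof.

## Appendix E. Extension to an arbitrary fixed rule

In this appendix we prove Result 4. We first write the limiting risk in two forms, then compare sample sizes through a random clock.

**Complete Bernstein functions.** These are the functions $c_0+c_1z+\int\frac{z}{z+s}\mu(ds)$ with $c_0,c_1\ge0$ and $\mu\ge0$. We use three standard facts (Schilling et al., 2012, Chapters 5–7):

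- The class is closed under composition.
- If $f\ne0$ belongs to the class, so does $z/f(z)$.
- Each member $\Phi$ is the exponent of a possibly killed subordinator $Y$ with drift $c_1$, meaning $\mathbb Ee^{-zY_r}=e^{-r\Phi(z)}$.

By Eq. (10), $k(z)=\kappa_\alpha(z+b)$ is a complete Bernstein function with linear coefficient $1/\alpha$.

Write $\tilde f(z)=z\int_0^\infty e^{-zt}f(t)\,dt$. Since $k/(u+k)$ is a bounded complete Bernstein function, it equals $\tilde\phi_u$ for a positive mixture $\phi_u$ of decaying exponentials. Its behavior as $z\to\infty$ gives $\phi_u(0)=1$ and $0\le-\dot\phi_u\le\alpha u$.

**The limiting risk.** Let $G$ be the limit of $\sum_iu_i(e_i^\top w_\star)^2\delta_{u_i}$, and put $\bar G=G+\sigma^2\delta_0$. For $z_1,z_2>0$, write $k_i=k(z_i)$ and $\Gamma=\alpha(k_1-k_2)/(z_1-z_2)$. The two-resolvent limit of Stark et al. (2026, Lemma 5.1), continued analytically to these arguments, states that almost surely

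$$w_\star^\top\frac{z_1+b}{S+z_1+b}\,\Sigma\,\frac{z_2+b}{S+z_2+b}\,w_\star\longrightarrow\Gamma\int\tilde\phi_u(z_1)\tilde\phi_u(z_2)\,G(du).$$

The left-hand side is bounded, so its expectation also converges. Equations (10) and (9) give, respectively,

$$\Gamma-1=\int\frac{s\,\nu_\alpha(ds)}{(s+b+z_1)(s+b+z_2)}=\sum_{j\ge1}\Big[\frac1\alpha\int\frac{u^2H(du)}{(u+k_1)(u+k_2)}\Big]^j.\tag{14}$$

The transform of $A_t(s)$ is $1/(s+b+z)$. Hence the double transform of $\mathbb E(w_t-w_\star)^\top\Sigma(w_{t'}-w_\star)$ converges to

$$\int\tilde\phi_u(z_1)\tilde\phi_u(z_2)\,[G+(\Gamma-1)\bar G](du).$$

These functions of $(t,t')$ are locally equicontinuous and are $O((1+t)(1+t'))$, because $\|\dot w_t\|\le\|X^\top y\|/d$ is bounded in $L^2$. They therefore converge pointwise. Inverting the transform with the first form in Eq. (14) gives

$$\mathcal R_\alpha(t)=\int\phi_u(t)^2G(du)+V_\alpha(t,t),\qquad V_\alpha(t,t')=\iint\psi_{u,s}(t)\psi_{u,s}(t')\,s\,\nu_\alpha(ds)\,\bar G(du),\tag{15}$$

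where $\psi_{u,s}(t)=\int_0^te^{-(s+b)(t-r)}\phi_u(r)\,dr$.

The second form in Eq. (14) gives

$$V_\alpha(t,t')=\sum_{j\ge1}\alpha^{-j}\int\gamma(t)\gamma(t')\,\bar G(du)\,H(du_1)\cdots H(du_j),\tag{16}$$

where

$$\gamma=\phi_u*(-\dot\phi_{u_1})*\cdots*(-\dot\phi_{u_j}),\qquad \tilde\gamma=\frac{k}{u+k}\prod_{i=1}^j\frac{u_i}{u_i+k}.$$

We have $0\le\gamma(t)\le\min\{1,(Ct)^j/j!\}$ for a constant $C$. The series is thus continuous, and Eq. (16) holds everywhere. Below, a superscript indicates the sample ratio.

**A smaller sample acts as a random clock.** Fix $\alpha'>\alpha$ and let $\Phi(z)=z+(\alpha'-\alpha)k^\alpha(z)$. Equation (9) gives

$$k^\alpha(z)=k^{\alpha'}(\Phi(z)).$$

Let $Y$ be the subordinator with exponent $\Phi$. Its drift is $\alpha'/\alpha$. Its inverse $T_t=\inf\{r:Y_r>t\}$ is therefore continuous in $t$ and satisfies $0<T_t\le t\alpha/\alpha'$ for $t>0$.

At an independent exponential time of rate $z$, the inverse is exponential with rate $\Phi(z)$. Thus $t\mapsto\mathbb Ef(T_t)$ has transform $\tilde f(\Phi(z))$. Since $\tilde\phi_u$ and $\tilde\gamma$ depend on the sample ratio only through $k$,

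$$\phi_u^\alpha(t)=\mathbb E\phi_u^{\alpha'}(T_t),\qquad\gamma^\alpha(t)=\mathbb E\gamma^{\alpha'}(T_t).\tag{17}$$

Fix $t>0$, write $T=T_t$, and let $T'$ be an independent copy. Equations (15)–(17) and $\alpha'^{-j}\le(\alpha/\alpha')\alpha^{-j}$ give

$$\iint\big[\mathbb E\psi^{\alpha'}_{u,s}(T)\big]^2s\,\nu_{\alpha'}(ds)\,\bar G(du)=\mathbb EV_{\alpha'}(T,T')\le\frac{\alpha}{\alpha'}V_\alpha(t,t).\tag{18}$$

**Replacing the clock by one stopping time.** The increments of $Y$ are independent and nonnegative, so

$$\mathbb P(Y_{r+r'}\le t)\le\mathbb P(Y_r\le t)\,\mathbb P(Y_{r'}\le t).$$

Integrating over $r,r'\ge0$ gives $\mathbb ET^2\le2(\mathbb ET)^2$. We stop at the deterministic time

$$\hat t=\mathbb ET^2/\mathbb ET\in[\mathbb ET,\,2\,\mathbb ET].$$

Because $\phi_u^{\alpha'}$ is nonincreasing and convex, $\phi_u^{\alpha'}(\hat t)\le\mathbb E\phi_u^{\alpha'}(T)=\phi_u^\alpha(t)$. For $\psi=\psi_{u,s}^{\alpha'}$, the function

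$$\frac{\psi(r)}{r}=\int_0^1e^{-(s+b)(1-\theta)r}\phi_u^{\alpha'}(\theta r)\,d\theta$$

is a positive mixture of exponentials, hence convex. Jensen's inequality under the law of $T$ weighted by $T/\mathbb ET$ gives

$$\mathbb E\psi(T)\ge\mathbb ET\;\psi(\hat t)/\hat t\ge\psi(\hat t)/2.$$

Combining these bounds with Eqs. (15) and (18),

$$\mathcal R_{\alpha'}(\hat t)\le\int\phi_u^\alpha(t)^2G(du)+\frac{4\alpha}{\alpha'}V_\alpha(t,t).$$

Taking the infimum over $t$ proves Eq. (4).

**Exact monotonicity for $b=0$ and $\alpha\ge1$.** We show that $\mathcal R_\alpha(\tau/\sqrt\alpha)$ is nonincreasing in $\alpha$ for every $\tau$. Define

$$\varphi_u^\alpha(\tau)=\phi_u^\alpha(\tau/\sqrt\alpha),\qquad U_\alpha(x)=\frac1\alpha\int se^{-sx/\sqrt\alpha}\,\nu_\alpha(ds).$$

Equation (15) becomes

$$\mathcal R_\alpha(\tau/\sqrt\alpha)=\int\varphi_u^\alpha(\tau)^2G(du)+\int\bar G(du)\iint_{[0,\tau]^2}U_\alpha(r+r')\,\varphi_u^\alpha(\tau-r)\,\varphi_u^\alpha(\tau-r')\,dr\,dr'.$$

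All factors are nonnegative. Equation (17) and $T_t\le t\alpha/\alpha'\le t\sqrt{\alpha/\alpha'}$ give $\varphi_u^{\alpha'}\le\varphi_u^\alpha$. It remains to show that $U_{\alpha'}\le U_\alpha$.

By Eq. (10), $\int_0^\infty xe^{-\zeta x}U_\alpha(x)\,dx=h'(\sqrt\alpha\,\zeta)$. Using Eq. (11) and $\alpha\kappa=z+h$, we find at $z=\sqrt\alpha\,\zeta$ that

$$\alpha\frac{d}{d\alpha}h'(\sqrt\alpha\,\zeta)=-[(z+h)h']'+\frac z2h''=-\frac12[h(z+h)]''.\tag{19}$$

Put $D(\kappa)=\int\frac{u}{u+\kappa}H(du)$. Then $h=\kappa D$ and $z=\kappa(\alpha-D)$, so

$$h(z+h)=\alpha z\,B(z),\qquad B=\frac{\kappa}{\alpha/D(\kappa)-1}.$$

As a function of $\kappa$, the product $\kappa D$ is a complete Bernstein function, and hence so is $1/D$. Since $D<1\le\alpha$, subtracting one from $\alpha/D$ leaves a nonzero complete Bernstein function. It follows that $B$ is complete Bernstein in $\kappa$, and by composition in $z$.

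Writing $B=c_0+c_1z+\int\frac{z}{z+s}\mu(ds)$, we obtain

$$(zB)''=2c_1+\int\frac{2s^2}{(z+s)^3}\mu(ds),$$

which is the Laplace transform of a positive measure. Integrating Eq. (19) from $\alpha$ to $\alpha'$ shows that $x[U_\alpha(x)-U_{\alpha'}(x)]\,dx$ has the same Laplace transform as a positive measure. By uniqueness and continuity, $U_{\alpha'}\le U_\alpha$. This proves Eq. (5).
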